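# Identification of Conditional Causal Effects in Linear and Monotone Models under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) represents the causal diagrams that conditional independences cannot tell apart. Complete algorithms decide which conditional causal effects a PAG determines when the mechanisms are unrestricted, but their negative answers do not carry over to linear or monotone models. We solve the identification problem for both classes, assuming acyclicity, real-valued variables with a positive density, and no selection bias. Latent confounding is allowed. In linear models, an effect is identifiable exactly when the treatments that act through invisible edges can be exchanged for observations. In monotone models, where each variable is strictly increasing in a scalar error and depends measurably on its parents, circle edges create one further obstruction. As a result, some effects are identifiable from every diagram in the class but not from the class. Both criteria can be checked in polynomial time.

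## 1 Introduction

A policy that chooses treatments $\mathbf X$ according to covariates $\mathbf Z$ is assessed through the conditional effect $P_{\mathbf x}(\mathbf y|\mathbf z)$. When the causal diagram is unknown, one would like to compute this effect from the observational distribution and the PAG learned from it. Jaber et al. (2019a) settled the unconditional problem. Jaber et al. (2019b) gave a sound algorithm for conditional effects, and Jaber et al. (2022) a complete one. The theory now extends to selection bias (Chen and Mooij, 2026) and counterfactuals (Park and Lee, 2026).

These results allow arbitrary mechanisms. Yet PAGs are often learned under linearity, and many nonlinear models make each variable increasing in its error. Such assumptions matter. In Fig. 1a, $P_x(y|z)$ is not identifiable in general, but it is in monotone models. In Fig. 1b it is identifiable in linear models but not in monotone ones.

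> (a) $K\circ\!\!\to X\leftrightarrow Z\leftrightarrow Y$, with a visible edge $X\to Y$.
>
> (b) The same, with a further node $Y'$, a visible edge $X\to Y'$, and $Z\leftrightarrow Y'\circ\!\!-\!\!\circ\,Y$.
>
> Figure 1: Two PAGs.

For linear models, Richardson and Spirtes (2002, 2003) developed Gaussian ancestral graph models and their causal reading. Malinsky and Spirtes (2016) estimate effects from a PAG by adjustment, and Zhang et al. (2020) combine discovery with identification. These works give no complete criterion for conditional effects. Complete criteria for total effects are known without latent variables (Perković, 2020; Guo and Perković, 2022) and with independent non-Gaussian sources (Tramontano et al., 2024). In monotone models, conditional ranks have been used for identification when the structure is given (Chesher, 2003; Imbens and Newey, 2009; Nasr-Esfahany et al., 2023). Our contributions are as follows.

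1. We give a sound and complete algorithm for conditional effects in linear models given a PAG. When it fails, almost every Gaussian distribution in the model leaves uncountably many values of the effect.
2. We give a sound and complete algorithm for monotone models. Completeness refers to the full class of Definition 1, which requires neither faithfulness nor continuity in the parents.

## 2 Preliminaries

Bold capitals denote sets of nodes and bold lowercase letters their values. In proofs, $V_v$ is the variable at node $v$. The set $\mathrm{Pa}(v)$ excludes $v$.

**Structural Causal Models.** A causal diagram $\mathcal G$ has directed and bi-directed edges and no directed cycle. Its *c-components* are the components of its bi-directed part.

**Definition 1.** *A* monotone model *for $\mathcal G$ has equations $V_v=f_v(V_{\mathrm{Pa}(v)},\varepsilon_v)$. Each $f_v$ is measurable and, in its last argument, an increasing bijection of $\mathbb R$ that is locally absolutely continuous together with its inverse. The errors have a positive joint density, and two disjoint sets of errors are independent if no bi-directed edge joins them. The model is* linear *if $V=BV+\varepsilon$ and the errors have finite variances.*

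Let $Q[\mathbf T]$ be the density of $\mathbf T$ when all other variables are set by intervention. Then $Q[\mathbf T]=p(\varepsilon_{\mathbf T})\prod_{v\in\mathbf T}\partial\varepsilon_v/\partial V_v$, with each error written as a function of its variable and that variable's parents. Hence $Q[\mathbf T]$ factorizes over the c-components of $\mathcal G_{\mathbf T}$ (Tian and Pearl, 2002), and the global Markov property and the do-calculus hold. Identities between densities are meant almost everywhere.

**Ancestral Graphs.** An *inducing path* is a path whose inner nodes are colliders and ancestors of an endpoint. The maximal ancestral graph (MAG) of $\mathcal G$ joins the pairs connected by an inducing path. It has the same ancestral relations and m-separations as $\mathcal G$. A PAG $\mathcal P$ shows the marks common to a class of Markov equivalent MAGs, with circles elsewhere. A diagram or model *belongs to $\mathcal P$* if its MAG is in this class.

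**Definition 2.** *$P_{\mathbf x}(\mathbf y|\mathbf z)$ is* identifiable from $\mathcal P$ *in a class of models if any two models of that class that belong to $\mathcal P$ and have the same observational distribution agree on it.*

**Graphical Notions.** An asterisk stands for any mark, and nodes joined by $\leftrightarrow$ are *spouses*. An edge $a\to b$ is *visible* if it has a *witness*: a path $w\,*\!\!\to v_k\leftrightarrow\cdots\leftrightarrow v_0=a$, $k\ge0$, in which every $v_i$ is a parent of $b$ and $w$ is not adjacent to $b$ (Zhang, 2008a). All other edges are *invisible*. In a MAG $\mathcal M$, $\mathrm{Inv}_{\mathcal M}(b)$ is the set of parents of $b$ along invisible edges. In the PAG, $\mathrm{Inv}_{\mathcal P}(b)$ consists of the nodes $a$ with $a\circ\!\!\to b$ or an invisible $a\to b$.

A path is *possibly causal* if no arrowhead on it points back toward its start. A *bucket* is a component of the circle edges $\circ\!\!-\!\!\circ$, and a *dc-component* is a component of the bi-directed edges of $\mathcal P$. A MAG of the class is *loyal* if all its bi-directed edges are bi-directed in $\mathcal P$.

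**Known Results.** We use the following facts.

- **F1** (Zhang, 2008b; Zhang and Spirtes, 2005). The edges inside a bucket are circle edges and form a chordal graph. The loyal MAGs are obtained by turning $\circ\!\!\to$ into $\to$ and orienting each bucket acyclically without unshielded colliders. In them, the nodes of a bucket $\beta$ have the same spouses and the same outside parents, denoted $\mathrm{Pa}(\beta)$. The directed edges of any MAG of the class are contained in a loyal MAG.
- **F2** (Zhang and Spirtes, 2005). Call $a\to b$ *covered* if $a,b$ have the same spouses and $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$. Reversing a covered edge of a MAG gives an equivalent MAG, and such reversals connect all loyal MAGs.
- **F3** (Zhao et al., 2005). Equivalent MAGs have the same minimal collider paths. So a collider path in one has a subsequence, with the same endpoints, that is a collider path in the other.
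- **F4** (Jaber et al., 2019b, Prop. 1). Two nodes in one c-component of $\mathcal G_{\mathbf T}$ are joined in the MAG of $\mathcal G$ by a collider path inside $\mathbf T$ with no visible edge.
- **F5** (Perković et al., 2015, Lemma 5.5). If a possibly causal path of $\mathcal P$ starts with an invisible edge, then in some MAG of the class a subsequence with the same endpoints is a directed path starting with an invisible edge. Visible edges of $\mathcal P$ are visible in every MAG.
- **F6** (Richardson and Spirtes, 2002; Spirtes et al., 1998). Let $\mathcal N$ be the set of positive definite covariance matrices obeying the independences of $\mathcal P$. The linear Gaussian models of any MAG of the class parameterize $\mathcal N$ bijectively, and their coefficients are regressions on parents. For any diagram, a partial correlation vanishes for all parameters exactly when the corresponding m-separation holds.
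- **F7** (Richardson, 2003). An m-separation is equivalent to separation in the *augmented graph* on the ancestors of the sets involved. In that graph each c-component forms a clique with its parents.

By chordality, any node or ordered adjacent pair can be placed first in its bucket. We write $\mathcal L_x$ for a loyal MAG in which $x$ is first. Since parents are shared, the buckets have a topological order common to all loyal MAGs. We fix one.

## 3 Invisible Edges

This section describes the confounding that an equivalence class can hide.

**Lemma 1.** *In a MAG, let $a\in\mathrm{Inv}(b)$.*

1. *If $w\,*\!\!\to a$, then $w\,*\!\!\to b$. If $w\to a$, then $w\to b$.*
2. *If $w\leftrightarrow a$ and $w\to b$, then $w\in\mathrm{Inv}(b)$.*
3. *$\mathrm{Inv}(a)\subseteq\mathrm{Inv}(b)$.*

*Proof.* In (1), invisibility makes $w$ adjacent to $b$, and ancestrality fixes the marks. In (2), a witness for $w\to b$ could be extended or truncated to one for $a\to b$. By (1) and (2), the set $\mathrm{Inv}(a)\cup\mathrm{Inv}(b)$ consists of parents of $b$ and contains every parent of $b$ that is a spouse of a member. Every node with an edge into this set is adjacent to $b$. So no member has a witness, proving (3). $\square$

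The next lemma extends a single-edge construction of Zhang (2008a).

**Lemma 2.** *For any MAG $\mathcal M$ and node set $\mathbf B$, some diagram containing $\mathcal M$ has MAG $\mathcal M$ and makes every node of $\mathrm{Inv}_{\mathcal M}(\mathbf B)$ a spouse of a node of $\mathbf B$.*

*Proof.* List as $b_1,b_2,\dots$ the nodes of $\mathbf B\setminus\mathrm{Inv}(\mathbf B)$. By Lemma 1(3), each $a\in\mathrm{Inv}(\mathbf B)$ lies in some $\mathrm{Inv}(b_i)$. Add $a\leftrightarrow b_i$ for the least such $i$. Ancestral relations do not change.

Suppose an inducing path now joins nodes not adjacent in $\mathcal M$, and take a shortest one. If it has a new edge $a\leftrightarrow b_i$ with $a$ an endpoint, use $a\to b_i$ instead. By maximality of $\mathcal M$, some new edge $b_i\leftrightarrow v_0$ remains.

Follow the path $v_0,v_1,\dots$ away from $b_i$. If $v_j\in\mathrm{Inv}(b_i)$ is an inner node and the next edge is old, then $v_{j+1}\,*\!\!\to b_i$. This edge shortens the path unless $v_{j+1}$ is an inner node and a parent of $b_i$, in which case $v_{j+1}\in\mathrm{Inv}(b_i)$. So we reach a second new edge $v_m\leftrightarrow b_l$ with $v_m\in\mathrm{Inv}(b_i)$, whence $l<i$. The same argument from $b_l$ gives $v_0\in\mathrm{Inv}(b_l)$ and $i<l$, a contradiction. $\square$

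**Lemma 3.** *Every diagram of $\mathcal P$ is contained in one whose MAG is loyal. The MAG in F5 can be chosen loyal.*

*Proof.* Let $\mathcal G$ have MAG $\mathcal M$, and let the loyal MAG $\mathcal L$ contain the directed edges of $\mathcal M$. Add the directed edges of $\mathcal L$ to $\mathcal G$. The result has the ancestral relations of $\mathcal L$ and keeps all inducing paths. We must show that the endpoints $s,t$ of any of its inducing paths are adjacent in $\mathcal L$.

Replace any new edge $u\to u'$ on the path by an inducing path of $\mathcal G$. That path is into $u'$, because $u'$ is not an ancestor of $u$. We obtain a sequence from $s$ to $t$ of $\mathcal L$-ancestors of $\{s,t\}$ whose consecutive members are joined by inducing walks of $\mathcal G$ that are into every inner member. Take a shortest such sequence. No inner member is a $\mathcal G$-ancestor of a neighbor, since its two walks could then be merged. So the sequence is a collider path in $\mathcal M$. By F3, a subsequence is an inducing path in $\mathcal L$, and $s,t$ are adjacent.

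For the second claim, confound the first edge of the path in F5 by Lemma 2, and apply the first claim. The edge stays invisible by F4. $\square$

From now on we assume that every model has a loyal MAG.

**Lemma 4.** *Let $\mathcal L,\mathcal L'$ be loyal and $a\in\mathrm{Inv}_{\mathcal L}(b)$, with $a,b$ in different buckets. Let $a'$ be a parent of $b$ in the bucket of $a$, and let $b'$ be in the bucket of $b$. If all $\mathcal L'$-parents of $a'$ inside its bucket are parents of $b$, then $a'\in\mathrm{Inv}_{\mathcal L'}(b')$.*

*Proof.* Suppose $w\,*\!\!\to v_k\leftrightarrow\cdots\leftrightarrow v_0=a'$ is a shortest witness. Inductively, each $v_i$ is an outside parent of the bucket of $b$, so $w$ is outside that bucket too. Also $w$ is not in the bucket of $v_k$: this would contradict the hypothesis if $k=0$, and give $w\leftrightarrow v_{k-1}$ otherwise. Replacing $v_0$ by $a$ therefore gives a walk in $\mathcal L$. Lemma 1 yields $w\,*\!\!\to b$, hence $w\,*\!\!\to b'$, a contradiction. $\square$

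In particular, for $a,b$ in different buckets, $a\in\mathrm{Inv}_{\mathcal P}(b)$ if and only if $a\in\mathrm{Inv}_{\mathcal L_a}(b)$.

## 4 Conditional Effects in Linear Models

Fix disjoint $\mathbf X,\mathbf Y,\mathbf Z$ with union $\mathbf W$. Following Perković et al. (2015), call $\mathbf A\subseteq\mathbf X$ *amenable* if every possibly causal path from $\mathbf A$ to $\mathbf W\setminus\mathbf A$ that meets $\mathbf A$ only at its start begins with a visible edge. Put $\mathbf Z'=\mathbf Z\cup(\mathbf X\setminus\mathbf A)$. Let $\mathbf D$ be the set of possible ancestors of $\mathbf Y\cup\mathbf Z'$ in $\mathcal P_{\mathbf V\setminus\mathbf A}$, including these nodes.

Call a set *closed* in a loyal MAG if it contains the invisible parents of its members. If $\mathbf A$ is amenable, then $\mathbf D$ is a union of buckets and is closed in every loyal MAG.

Algorithm 1 finds the largest amenable set and tries to turn the other treatments into observations, in the spirit of the DO-SEE step of Jaber et al. (2019b).

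---
**Algorithm 1** REDUCE$(\mathbf X,\mathbf Y,\mathbf Z)$ given PAG $\mathcal P$

1. Let $\mathbf A=\mathbf X$.
2. **While** a path violates amenability, remove its first node from $\mathbf A$.
3. **For each** $x\in\mathbf X\setminus\mathbf A$: add to $\mathcal L_x$ a node $I$ with edges into $x$ and into its children along invisible edges, then delete $\mathbf A$. **If** $\mathbf Z'$ does not m-separate $I$ from $\mathbf Y$, **throw** FAIL.
4. **Return** $\mathbf A$.
---

For example, given $X\circ\!\!-\!\!\circ\,Z\circ\!\!-\!\!\circ\,Y$, it returns $\emptyset$, and $P_x(y|z)=P(y|x,z)$.

Write a linear model as $V=\sum_cR_c\varepsilon_c$, where $R_c$ is column $c$ of $(\mathrm{Id}-B)^{-1}$. For $\Sigma\in\mathcal N$ and loyal $\mathcal L$, let $e^{\mathcal L}_v$ be the residual of $V_v$ on its parents, and write $V=\sum_cR^{\mathcal L}_ce^{\mathcal L}_c$. Let $U^{\mathcal L}_x$ be the span of $R^{\mathcal L}_x$ and the $R^{\mathcal L}_c$ with $x\in\mathrm{Inv}_{\mathcal L}(c)$.

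**Lemma 5.** *Fix $\Sigma\in\mathcal N$ and a loyal $\mathcal L$.*

1. *In a linear model with MAG $\mathcal L$ and covariance $\Sigma$, $e^{\mathcal L}_v-\varepsilon_v$ is a combination of the errors of $\mathrm{Inv}_{\mathcal L}(v)$. Hence $R_x\in U^{\mathcal L}_x$.*
2. *If $x\in\mathrm{Inv}_{\mathcal L}(c)$ and $t\in\mathbb R$, some linear Gaussian model of $\mathcal P$ has covariance $\Sigma$, column $R_x=R^{\mathcal L}_x+tR^{\mathcal L}_c$, and all other columns as in $\mathcal L$.*
3. *Reversing a covered edge $a\to b$ adds a multiple of $R^{\mathcal L}_b$ to $R^{\mathcal L}_a$, preserves the span of these two columns, and fixes the others.*
4. *$U^{\mathcal L}_x\subseteq U^{\mathcal L_x}_x$.*

*Proof.* (1) The residual $e_v^{\mathcal L}$ is $\varepsilon_v$ minus its projection on the errors of the proper ancestors of $v$. Only the c-component of $v$ among its ancestors contributes. No ancestor of $v$ is its spouse in $\mathcal L$, so F4 puts the rest of this component in $\mathrm{Inv}_{\mathcal L}(v)$.

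(2) Take $\varepsilon_c=e^{\mathcal L}_c-te^{\mathcal L}_x$ and keep the other residuals as errors. By Lemma 1, the new equation uses only parents of $c$, and $\varepsilon_c$ is correlated only with errors of spouses and invisible parents of $c$. Apply Lemma 2 with $\mathbf B=\{c\}$.

(3) Only two residuals change. They become $e'_b=e_b+\gamma e_a$ and $e'_a=e_a-\gamma'e'_b$ for some scalars $\gamma,\gamma'$. Substitute.

(4) For a bucket $\beta$, let $r_u$ be the residual of $V_u$ on $\mathrm{Pa}(\beta)$, and let $\mathcal E_\beta=\mathrm{span}\{r_u:u\in\beta\}$. In every loyal MAG, the residuals $e_u$, $u\in\beta$, are an orthogonal basis of $\mathcal E_\beta$. Let $V^\beta$ be the $\beta$-component of $V$ in the direct sum of these spaces. For $c\in\beta$, the column $R^{\mathcal L}_c$ is a nonzero multiple of $\mathrm{Cov}(V^\beta,e^{\mathcal L}_c)$. The span of a bucket's columns is thus independent of $\mathcal L$. With Lemma 4, this handles children of $x$ in other buckets.

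Now let $\mathbf H$ consist of $x$ and its neighbors in its bucket. If $c$ is $x$ or a child of $x$ in that bucket, then $c$ and its parents there form a clique containing $x$. So $e^{\mathcal L}_c\in\mathrm{span}\{r_u:u\in\mathbf H\}$. In $\mathcal L_x$, the set $\mathbf H$ is ancestral within the bucket, so this span is that of the $e^{\mathcal L_x}_u$, $u\in\mathbf H$. The edges from $x$ to the rest of $\mathbf H$ are invisible in $\mathcal L_x$ by F1. $\square$

Next, restrict all columns to $\mathbb R^{\mathbf W}$, with inner product $\langle r,r'\rangle=r^\top\Sigma_{\mathbf W}^{-1}r'$. Let $\Pi_{\mathbf A}$ be the orthogonal projection onto $\mathcal R=\mathrm{span}\{R_x:x\in\mathbf A\}$, and let $\delta_y$ be a coordinate vector.

**Lemma 6.** *In a centered linear Gaussian model, the following hold for any $\mathbf A\subseteq\mathbf X$.*

1. *Given $\Sigma$, the effect $P_{\mathbf a}(\mathbf y|\mathbf z')$ and the vectors $\Pi_{\mathbf A}\delta_y$, $y\in\mathbf Y$, determine each other.*
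2. *Shifting $\varepsilon_c$ leaves this effect unchanged iff $\langle\delta_y-\Pi_{\mathbf A}\delta_y,R_c\rangle=0$ for all $y\in\mathbf Y$.*
3. *For $x\in\mathbf X$, the coefficient of $R_x$ in $\Pi_{\mathbf X}\delta_y$ vanishes for all $y\in\mathbf Y$ iff $x$ is independent of $\mathbf Y$ given $\mathbf Z$ once the edges out of $\mathbf X$ are deleted.*

*Proof.* Let $V^0$ be the solution under $do(\mathbf A=0)$, and $V^*$ the solution with the edges out of $\mathbf A$ deleted. Then $V=V^0+\sum_{x\in\mathbf A}R_xV^*_x$. So $V^0_{\mathbf W}$ is the projection of $V_{\mathbf W}$ along $\mathcal R$ onto $\mathbb R^{\mathbf W\setminus\mathbf A}$, and changing the intervention value adds a fixed vector of $\mathcal R$. The interventional density at $w$ is therefore proportional to

$$\int_{\mathcal R}e^{-\|w+r\|^2/2}\,dr\;\propto\;e^{-\|w-\Pi_{\mathbf A}w\|^2/2}.$$

Its logarithmic derivative in $w_y$ is $-\langle\delta_y-\Pi_{\mathbf A}\delta_y,w\rangle$, which gives (1). Shifting $\varepsilon_c$ by $t$ replaces $w$ by $w-tR_c$, which gives (2). Finally, $E[V_{\mathbf W}\mid V^0_{\mathbf W}=\delta_y]=\delta_y-\Pi_{\mathbf A}\delta_y$. So the coefficient in (3) is minus the coefficient of $y$ in the regression of $V^*_x$ on $V^0_{\mathbf Y\cup\mathbf Z}$. $\square$

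**Theorem 1.** *$P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable from $\mathcal P$ in linear models if and only if REDUCE succeeds.*

1. *If it returns $\mathbf A$, then $P_{\mathbf x}(\mathbf y|\mathbf z)=P_{\mathbf a}(\mathbf y|\mathbf z')$ in every monotone model of $\mathcal P$. In a linear model, the values of $\mathbf D$ under $do(\mathbf a)$ solve the regression equations of any loyal MAG with the observed residuals.*
2. *If it fails, then for almost every $\Sigma\in\mathcal N$ the linear Gaussian models of $\mathcal P$ with covariance $\Sigma$ give uncountably many different effects.*

*Proof of (1).* Since $\mathbf D$ is closed, Lemma 5(1) shows that its errors, as linear functions of $V$, span $\bigoplus_{\beta\subseteq\mathbf D}\mathcal E_\beta$. So the structural equations of $\mathbf D$ are equivalent to its regression equations in any loyal MAG. This proves the formula, and shows that $\Pi_{\mathbf A}$ depends only on $\Sigma$.

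By line 3 and Lemma 6(2), $\delta_y-\Pi_{\mathbf A}\delta_y$ is orthogonal to $U^{\mathcal L_x}_x$ for $x\in\mathbf X\setminus\mathbf A$. By Lemma 5(1,4), it is orthogonal to $R_x$ in every model. Hence $\Pi_{\mathbf X}\delta_y=\Pi_{\mathbf A}\delta_y$ in every linear Gaussian model of every diagram $\mathcal G$ of $\mathcal P$. By Lemma 6(3) and F6, $\mathbf Z$ m-separates $\mathbf X\setminus\mathbf A$ from $\mathbf Y$ in $\mathcal G_{\underline{\mathbf X}}$, the diagram without the edges out of $\mathbf X$. Rule 2 of the do-calculus gives the equality.

*Proof of (2).* For loyal MAGs, the coefficients and inner products in Lemma 6 and the total effects under $do(\mathbf x)$ are finitely many rational functions on $\mathcal N$. At almost every $\Sigma$, each is nonzero unless it vanishes identically. Fix such a $\Sigma$ and suppose the effect takes countably many values. We show that REDUCE succeeds.

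For a loyal $\mathcal L$, put $u_y=\Pi_{\mathbf X}\delta_y$. Call $x\in\mathbf X$ *active* if $R^{\mathcal L}_x$ occurs in some $u_y$. Equivalently, $x$ is m-connected to $\mathbf Y$ given $\mathbf Z$ in $\mathcal L_{\underline{\mathbf X}}$.

*Step 1: invisible edges.* Let $x\in\mathbf X\cap\mathrm{Inv}_{\mathcal L}(c)$. In the family of Lemma 5(2), $u_y$ is continuous in $t$, hence constant. Therefore

$$\langle\delta_y-u_y,R^{\mathcal L}_c\rangle=0.\tag{1}$$

If $x$ is active, constancy also forces $R^{\mathcal L}_c$ into the range of $\Pi_{\mathbf X}$. Then $c$ is not an ancestor of $\mathbf Y\cup\mathbf Z$ in $\mathcal L_{\underline{\mathbf X}}$.

*Step 2: $u_y$ and the active set $\mathbf A_0$ do not depend on $\mathcal L$.* Reverse a covered, hence invisible, edge $a\to b$, and use Lemma 5(3). If neither node is in $\mathbf X$, the columns of $\mathbf X$ are unchanged. If both are, their span and $\mathcal L_{\underline{\mathbf X}}$ are unchanged. Otherwise we may assume by symmetry that only $a$ is in $\mathbf X$, and then $u_y$ is unchanged by Step 1. The graph $\mathcal L_{\underline{\mathbf X}}$ gains one edge into the childless node $a$, so the only possible change is that $a$ becomes active. But if $a$ was inactive, $u_y$ is a combination of unchanged columns.

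*Step 3: $\mathbf A_0$ is amenable.* Otherwise Lemma 3 gives a loyal $\mathcal L$ with a path $x\to c\to\cdots\to w$, possibly with $c=w$. Here $x$ is active, the first edge is invisible, $w\in\mathbf W\setminus\mathbf A_0$, and no inner node is in $\mathbf W$. By Step 1, $w\in\mathbf X$.

Take an m-connecting path $x=v_0,v_1,\dots,y$ in $\mathcal L_{\underline{\mathbf X}}$. Its nodes are ancestors of $\{x\}\cup\mathbf Y\cup\mathbf Z$ in that graph, so it avoids $c,\dots,w$. Let $j\ge0$ be largest such that $v_1,\dots,v_j$ are colliders and parents of $c$. Lemma 1 gives $v_{j+1}\,*\!\!\to c$. If this edge is bi-directed, so is the edge from $v_{j+1}$ to $v_j$. If it is directed, $v_{j+1}$ is not a collider on the path. In both cases $w\leftarrow\cdots\leftarrow c\leftarrow\!\!*\,v_{j+1},\dots,y$ is m-connecting. So $w$ is active, a contradiction.

*Step 4.* Line 2 never removes a node of an amenable set, so $\mathbf A_0\subseteq\mathbf A$ and $u_y=\Pi_{\mathbf A}\delta_y$. For $x\in\mathbf X$, the vector $\delta_y-u_y$ is orthogonal to $R_x^{\mathcal L_x}$, and by Eq. (1) to all of $U_x^{\mathcal L_x}$. By Lemma 6(2) and the choice of $\Sigma$, line 3 passes. $\square$

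## 5 Conditional Effects in Monotone Models

Linear Gaussian models are monotone, so REDUCE must succeed here too. Let it return $\mathbf A$, with $\mathbf Z'$ and $\mathbf D$ as before. A dc-component $\mathbf S$ of $\mathcal P_{\mathbf D}$ with at least two nodes is a union of buckets. For a loyal $\mathcal L$, let $\mathcal L^{\mathbf S}$ be $\mathcal L_{\mathbf D}$ with a new parent $I$ of all nodes in $\mathbf S$.

**Definition 3.** *Such a component $\mathbf S$ is* relevant *if $I$ is m-connected to $\mathbf Y$ given $\mathbf Z'$ in $\mathcal L^{\mathbf S}$.*

Inducing paths from $I$ end in $\mathbf S$, so $\mathcal L^{\mathbf S}$ is a MAG. Covered edges of $\mathcal L$ inside $\mathbf D$ remain covered in it. By F2, relevance does not depend on $\mathcal L$.

**Definition 4.** *For a union of buckets $\mathbf C$, let $\mathbf C^*=\mathbf C\cup\mathrm{Inv}_{\mathcal P}(\mathbf C)$. A circle edge is* exposed to $\mathbf C$ *if both ends lie in $\mathbf C$, or both lie in $\mathrm{Inv}_{\mathcal P}(b)$ for a single $b\in\mathbf C$.*

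---
**Algorithm 2** MCIDP$(\mathbf X,\mathbf Y,\mathbf Z)$ given PAG $\mathcal P$

1. Let $\mathbf A=$ REDUCE$(\mathbf X,\mathbf Y,\mathbf Z)$.
2. **For each** relevant $\mathbf S$, let $\mathbf C$ be the dc-component of $\mathcal P$ containing $\mathbf S$. **Repeat** the following pass until $\mathbf C$ stops changing:
   - Let $\mathbf N$ be the set of ends of the circle edges exposed to $\mathbf C$.
   - Let $\mathbf E$ consist of $\mathbf S^*\cap\mathbf N$ and the nodes that reach it inside $\mathbf C^*$. Each step goes along $\to$ or $\circ\!\!\to$, or to a node of the same bucket.
   - Replace $\mathbf C$ by the dc-component containing $\mathbf S$ within $\mathbf C\cap(\mathbf E\cup\mathbf S^*)$.
3. **If** some loop ended with $\mathbf C\ne\mathbf S$, **throw** FAIL. Otherwise succeed.
---

Both algorithms use polynomially many reachability computations, chordal orientations and m-separation tests.

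**Theorem 2.** *$P_{\mathbf x}(\mathbf y|\mathbf z)$ is identifiable from $\mathcal P$ in monotone models if and only if MCIDP succeeds.*

The theorem follows from Theorem 1 and Propositions 2 and 3 below. For a model with loyal MAG $\mathcal L$, order the nodes by bucket, and topologically in $\mathcal L$ within each bucket. For a dc-component $\mathbf C$ of a closed set $\mathbf T$, define

$$q_{\mathbf C}=\prod_{v\in\mathbf C}Q[\mathbf T](v\mid\mathbf T_{<v}).\tag{2}$$

Thus $Q[\mathbf T]$ is the product of the factors $q_{\mathbf C}$ of its dc-components. If $\mathbf C$ is a union of buckets, Eq. (2) is a product of conditionals of whole buckets, so it does not use the orientation. Let $F_v$ be the observational distribution function of $V_v$ given $\mathrm{Pa}_{\mathcal L}(v)$.

**Lemma 7.**

1. *$q_{\mathbf C}$ is the same for all closed sets that have $\mathbf C$ as a dc-component. It is a function of $\mathbf C\cup\mathrm{Pa}_{\mathcal L}(\mathbf C)$. Also $q_{\{v\}}=P(v|\mathrm{Pa}_{\mathcal L}(v))$.*
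2. *The rank $F_v(V_v|V_{\mathrm{Pa}_{\mathcal L}(v)})$ is the same function of the errors in every regime that retains the equations of $v$ and $\mathrm{Inv}_{\mathcal L}(v)$.*

*Proof.* Let $\mathbf H$ be the c-component of $v$ in the diagram restricted to $\mathbf T_{\le v}$. The factor of $v$ in Eq. (2) is $Q[\mathbf H]/Q[\mathbf H\setminus\{v\}]$. Since $v$ is last, F4 gives $\mathbf H\subseteq\mathbf C\cup\mathrm{Inv}_{\mathcal L}(\mathbf C)$. So $\mathbf H$ does not depend on $\mathbf T$, and Lemma 1(1) gives the stated arguments.

Now let $\mathbf T$ be the set of ancestors of $v$, so that $\mathbf C=\{v\}$. We obtain $P(v|\mathrm{Pa}_{\mathcal L}(v))=p(\varepsilon_v|\varepsilon_{\mathbf H\setminus\{v\}})\,\partial\varepsilon_v/\partial V_v$. By monotonicity, integrating shows that the rank is the conditional distribution function of $\varepsilon_v$ given $\varepsilon_{\mathbf H\setminus\{v\}}$. This identity uses only the equations of $\mathbf H$. $\square$

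**Proposition 1.** *For every set $\mathbf C$ reached in line 2, $q_{\mathbf C}$ is identifiable from $\mathcal P$.*

*Proof.* We also maintain that $\mathbf C$ is a union of buckets and, for every loyal $\mathcal L$, a dc-component of the closed set $\mathbf T_{\mathcal L}=\mathbf C\cup\mathrm{Inv}_{\mathcal L}(\mathbf C)$. The union of the sets $\mathbf T_{\mathcal L}$ is $\mathbf C^*$, so $\mathbf C$ then has no spouse in $\mathbf C^*\setminus\mathbf C$. Initially all claims follow from Eq. (2) with $\mathbf T=\mathbf V$. Consider one pass, and a model with MAG $\mathcal L$.

*Step 1: an auxiliary model on $\mathbf C^*$.* Suppose $u\in\mathbf T_{\mathcal L}$ has a parent $u'$ in its own bucket. Then $u,u'\in\mathbf N$. This is immediate for $u\in\mathbf C$. Otherwise $u\in\mathrm{Inv}_{\mathcal L}(b)$ with $b\in\mathbf C$, and Lemmas 1 and 4 give $u'\in\mathrm{Inv}_{\mathcal P}(b)$.

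Keep the equations and errors of $\mathbf T_{\mathcal L}$. Generate each other node $u\in\mathbf C^*$, with bucket $\alpha$, by a quantile transform of a new independent error. Use the law $P(u|\mathrm{Pa}(\alpha))$ if $u\notin\mathbf N$. If $u\in\mathbf N$, condition also on the earlier nodes of $\alpha\cap\mathbf N$. Write $\tilde Q$ for the kernels of this model.

*Step 2: $\tilde Q[\mathbf C^*]$ is identifiable.* It is the product of $q_{\mathbf C}$, the other factors of $Q[\mathbf T_{\mathcal L}]$, and the new kernels. Let $\alpha$ be a bucket outside $\mathbf C$ that contains some $a\in\mathrm{Inv}_{\mathcal P}(b)$ with $b\in\mathbf C$.

If $\alpha$ has no spouse in $\mathbf C^*$, then by Step 1 and the Markov property its factors multiply to

$$P(\alpha\cap\mathbf N\mid\mathrm{Pa}(\alpha))\prod_{u\in(\alpha\cap\mathbf C^*)\setminus\mathbf N}P(u\mid\mathrm{Pa}(\alpha)).$$

Otherwise, let $\mathbf B$ be the dc-component of $a$ in $\mathbf C^*$. No node of $\mathbf B$ or of its buckets is a spouse of $b$. By Lemma 1 in $\mathcal L_a$, they are all invisible parents of $b$. So $\mathbf B$ is a union of buckets, and it lies in every $\mathbf T_{\mathcal L}$ by Lemma 4. No possible ancestor of $b$ is a spouse of $b$, so the same argument makes $\mathbf B$ a dc-component of the set of possible ancestors of $b$. Eq. (2) for that ancestral set computes $q_{\mathbf B}$ from $P$.

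Neither expression depends on $\mathcal L$.

*Step 3: $\tilde Q[\mathbf K]$ is identifiable for $\mathbf K=\mathbf E\cup\mathbf S^*$.* We first check that $\mathbf K\cap\mathbf T_{\mathcal L}$ is closed. The set $\mathbf E$ contains all parents of its members that lie in $\mathbf C^*$. A node $u\in\mathbf S^*\setminus\mathbf E$ is not in $\mathbf N$. If it is in $\mathbf T_{\mathcal L}$, it therefore has no parent in its bucket. Lemma 4 then puts $u$ in $\mathbf S\cup\mathrm{Inv}_{\mathcal L}(\mathbf S)$, and Lemma 1(3) gives $\mathrm{Inv}_{\mathcal L}(u)\subseteq\mathbf S^*$.

For $u\in\mathbf S^*\setminus\mathbf E$, let $\rho_u$ be its rank given the outside parents of its bucket. The kernel $\tilde Q[\mathbf C^*]$ and $P$ determine the joint law of $V_{\mathbf E}$ and these ranks. Now intervene also on $\mathbf C^*\setminus\mathbf K$. This leaves $V_{\mathbf E}$ unchanged. It leaves each $\rho_u$ unchanged too, by Lemma 7(2) if $u\in\mathbf T_{\mathcal L}$ and by construction otherwise. Inverting the ranks in topological order yields $\tilde Q[\mathbf K]$.

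*Step 4.* The updated set $\mathbf C'$ is a dc-component of the closed set $\mathbf K\cap\mathbf T_{\mathcal L}$. It is a union of buckets, because nodes of $\mathbf C\setminus\mathbf N$ are singleton buckets. So the maintained claims persist. Since $\tilde Q[\mathbf K]$ is $Q[\mathbf K\cap\mathbf T_{\mathcal L}]$ times the new kernels, applying Eq. (2) to it gives $q_{\mathbf C'}$. $\square$

The next step discards irrelevant factors, as in Tian (2004) and Jaber et al. (2019b).

**Proposition 2.** *If MCIDP succeeds, $P_{\mathbf a}(\mathbf y|\mathbf z')$ is identifiable in monotone models.*

*Proof.* We have $P_{\mathbf a}(\mathbf d)=\prod_{\mathbf S}q_{\mathbf S}$ over the dc-components of $\mathbf D$. Fix a loyal $\mathcal L_0$. The factors of a bucket $\beta$ without spouses in $\mathbf D$ multiply to $P(\beta|\mathrm{Pa}(\beta))$, which we refactor along $\mathcal L_0$.

Let $\mathbf D_0$ be the set of ancestors of $\mathbf Y\cup\mathbf Z'$ in $\mathcal L_0$ restricted to $\mathbf D$. It meets every bucket of $\mathbf D$, so within $\mathbf D$ the other nodes have children only in their own buckets. Integrating them out leaves one factor for each c-component of $\mathcal L_0$ on $\mathbf D_0$. That factor depends only on the component and its parents.

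Delete $\mathbf Z'$ from the augmented graph on $\mathbf D_0$, and keep the factors that meet a component containing a node of $\mathbf Y$. The other factors integrate to a function of $(\mathbf a,\mathbf z')$, which cancels on conditioning. By F7, each kept factor comes from a single node or a relevant $\mathbf S$. Proposition 1 identifies the latter. $\square$

For the converse we adapt the parity construction of Shpitser and Pearl (2006). The new idea is that a neighbor across a circle edge can hide whether a variable responds to its parents.

**Proposition 3.** *If line 3 of MCIDP fails, two monotone models of $\mathcal P$ agree on $P$ and disagree on $P_{\mathbf a}(\mathbf y|\mathbf z')$.*

*Proof.* Take $\mathbf C,\mathbf N,\mathbf E$ from the last pass of a failing loop, so that $\mathbf S\subsetneq\mathbf C\subseteq\mathbf E\cup\mathbf S^*$.

*Step 1: two orientations.* Call a node of $\mathbf D$ an *exit* if it lies in $\mathbf Y\cup\mathbf Z'$ or has a child in $\mathbf D$ outside its bucket. Every bucket of $\mathbf D$ has an exit, and all nodes of $\mathrm{Inv}_{\mathcal P}(\mathbf S)$ are exits. From any exit, a directed path in $\mathbf D$ without circle edges leads to $\mathbf Y\cup\mathbf Z'$.

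Call a bucket a *root* if it meets $\mathbf S^*\cap\mathbf N$. In each root, choose an exposed edge $a\circ\!\!-\!\!\circ\,a'$ such that $a\in\mathbf S^*$ is an exit. In every other bucket that meets $\mathbf E$, choose a *port*: a node of $\mathbf E$ that is a parent of a later bucket meeting $\mathbf E$. Let the port *point* to one such bucket. Following ports always leads to a root.

Choose a loyal $\mathcal L_2$ in which ports come first in their buckets and each root begins with $a',a$. Reverse the covered edges $a'\to a$ to obtain $\mathcal L_1$.

*Step 2: a walk.* By relevance, $\mathcal L_2^{\mathbf S}$ has a walk $I\to v,\dots,y$ to $\mathbf Y$ whose inner nodes lie in $\mathbf Z'$ exactly when they are colliders. Take a shortest one. If it uses an edge $a'\to a$, then no adjoining edge of the walk is into $a'$, since that edge could be redirected to $a$. Nor is an adjoining edge into $a$, since it could be redirected to $a'$, or a return to $a'$ could be removed.

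*Step 3: two diagrams.* Let $\mathbf U_1$ consist of $v$, one exit from each bucket of $\mathbf S$, the nodes $a$, and $\mathbf C\setminus(\mathbf S\cup\mathbf E)$. The last set consists of singleton buckets in $\mathrm{Inv}_{\mathcal P}(\mathbf S)$. Let $\mathbf U_2$ consist of $\mathbf U_1$, the ports, and the nodes $a'$.

The set $\mathbf U_1\cap\mathbf S$ meets every bucket of $\mathbf S$, so it is connected by bi-directed edges. By Lemma 4, the other nodes of $\mathbf U_1$ are its invisible parents in $\mathcal L_1$. The same holds for $\mathbf U_2$, $\mathbf C$ and $\mathcal L_2$, because the chosen edges are exposed. Lemma 2 gives diagrams $\mathcal G_i\supseteq\mathcal L_i$ of $\mathcal P$ in which $\mathbf U_i$ is connected by bi-directed edges.

Since $\mathbf S$ is a dc-component of $\mathbf D$, some bucket of $\mathbf C$ lies outside $\mathbf D$. So some port is outside $\mathbf D$, whereas $\mathbf U_1\subseteq\mathbf D$.

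*Step 4: a model for $\mathcal L_2$.* The *registers* of a node $u$ are the residues of $\lfloor V_u\rfloor$ modulo finitely many distinct primes, with product $m$. Use the equations

$$V_u=\varepsilon_u+\sum_jm_jk_{u,j}.$$

Here $m_j$ is 1 modulo the $j$th prime and 0 modulo the others, and the *input* $k_{u,j}$ is a bounded integer function of the parents. Each register thus shows its input plus a residue of the error. The fractional part of $\varepsilon_u$ is uniform, and $\lfloor\varepsilon_u/m\rfloor$ takes the value $n$ with probability proportional to $\lambda^{|n|}$, where $0<\lambda<1$. All draws are independent for now. We use three groups of registers.

- **Parity, modulo 2.** At each port and each $a$, the error residue is a fair bit. The input is the mod-2 sum of the parities of the ports pointing to the bucket. At $a$, this sum also includes one binary digit of the fractional part of $V_{a'}$.
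- **Copies.** Draw a fair bit $\xi_u$ at each $u\in\mathbf U_1$. For $u\ne v$, make it an error residue at $u$. Copy these bits, and the parity of each $a$, to $\mathbf Y\cup\mathbf Z'$ along the paths of Step 1, using new registers.
- **Walk.** Cut the walk at its colliders. Each piece carries a fair bit from its source. The bit is $\xi_v$ if the source is $I$, a bit shared by two errors if it is a bi-directed edge, and an unused fractional digit if it is a node. Every other visit to a node has its own register, modulo an odd prime. It shows the bit of its piece or, at a collider, the sum of two bits.

To every error residue other than these parity bits, add an independent term that is zero with probability $1-\tau$ and uniform otherwise. The error density is then positive.

*Step 5: a model for $\mathcal L_1$.* By Step 2, $a$ reads only fractional digits of $a'$, and it reads them into registers whose errors are private to $a$. Let $t$ list the inputs to these registers. Its entries are independent fair bits, independent of all draws except those digits, because one digit masks the parities of the ports.

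Absorb $t$ into the error by setting $\tilde\varepsilon_a=\varepsilon_a+\sum_j m_jt_j$. The equation of $a$ no longer involves $a'$, and the parity of $a$ is a residue of its own error. Given $\tilde\varepsilon_a$, the vector $t$ is independent of the bits $\xi_u$, the shared bits, and the remaining draws at other nodes. Moreover, $\tilde\varepsilon_a$ and the incoming parities are functions of $V_a$ and the parents of the bucket.

So we can generate the fractional part of $V_{a'}$ from its conditional law given these variables. Do so by applying the quantile function to a new uniform fractional part of $\varepsilon_{a'}$. This equation is increasing and piecewise linear in $\varepsilon_{a'}$. Doing this in every root gives a monotone model for $\mathcal L_1$. The joint law of $(V,\xi)$ is the same as in Step 4, with or without $do(\mathbf a)$.

*Step 6: confounding.* Let $\sigma$ be the sum of all bits $\xi_u$ and the parities of all nodes $a$ in the absence of intervention. In each model, multiply the law of the draws by $1+\frac12(-1)^\sigma$. Since $\sigma$ is a function of $(V,\xi)$, the observational distributions remain equal.

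In model $i$, $(-1)^\sigma$ is a product of mean-zero signs, one private to each node of $\mathbf U_i$. Take two disjoint sets with no bi-directed edge of $\mathcal G_i$ between them. If their union misses a node of $\mathbf U_i$, the new factor averages out. Otherwise $\mathbf U_i$ is connected and lies in one of them. In both cases their errors are independent. So model $i$ is a monotone model for $\mathcal G_i$.

*Step 7: the effects differ.* Under $do(\mathbf a)$, the variables of $\mathbf D$ depend only on the errors of $\mathbf D$. In model 2 the new factor averages out, because a port lies outside $\mathbf D$. In model 1 it remains, with $\sigma$ read from $\xi$ and the post-intervention parities.

First observe only the registers and fractional parts of $\mathbf Y\cup\mathbf Z'$. Before reweighting, the walk is independent of the other groups. The likelihood ratio of the two models is therefore

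$$1+\tfrac12\,E[(-1)^{\xi_v}\mid\text{walk observations}]\;E[(-1)^{\sigma-\xi_v}\mid\text{other observations}].$$

At $\tau=0$ the second expectation is $\pm1$. When all colliders show 1, the bit at $y$ is still fair and determines $\xi_v$, so the first expectation takes both signs. The ratio is thus not a function of the observations at $\mathbf Z'$, and the conditional laws differ. By continuity they still differ for a small $\tau>0$.

Finally, each $\lfloor V_u/m\rfloor$ is a bounded term plus an independent variable with weights $\lambda^{|n|}$. Conditioning on these quotients changes conditional probabilities by a factor that tends uniformly to 1 as $\lambda\to1$. The difference survives for $\lambda$ near 1. $\square$

### 5.1 Illustrative Example

In Fig. 1a, REDUCE returns $\{X\}$, and $\mathbf S=\{Y,Z\}$ is relevant. There are no circle edges, so one pass shrinks $\mathbf C=\{X,Y,Z\}$ to $\mathbf S$. With $F$ the distribution function of $Y$ given $X$, the effect $P_x(y|z)$ is the conditional law, given $Z=z$, of

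$$F^{-1}\big(F(Y|X)\,\big|\,x\big).$$

In Fig. 1b, $\mathbf S=\{Y,Y',Z\}$ and the circle edge is exposed. Hence $X\in\mathbf E$, and MCIDP fails. In linear models the effect is still identified. It is the law of $Y+\gamma(x-X)$ given $Z=z$, where $\gamma$ is the regression coefficient of $Y$ on $X$.

To see the role of Definition 4, add to Fig. 1a two children $M\circ\!\!-\!\!\circ\,M'$ of $X$. If only $M$ has an edge into $Y$, MCIDP succeeds. If both do, the circle edge is exposed and it fails.

### 5.2 Expressiveness

Every effect identified by the do-calculus is identified in monotone models, and hence in linear ones. Both inclusions are strict. Fig. 1b shows this for the second. For the first, note that in Fig. 1a we have $P_x(y|z)P(z)=P_x(y,z)$, which has a hedge (Shpitser and Pearl, 2006).

**Corollary 1.** *An effect is identifiable from $\mathcal P$ in linear models if and only if it is identifiable in monotone models from each diagram of $\mathcal P$ separately.*

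*Proof.* Suppose REDUCE succeeds. For a given diagram, fix a loyal MAG by Lemma 3. Since $\mathbf D$ is closed, Lemma 7(2) shows that $do(\mathbf a)$ preserves the ranks of its nodes. Inverting them gives $P_{\mathbf a}(\mathbf d)$. If REDUCE fails, one of the finitely many diagrams accounts for uncountably many of the effects in Theorem 1(2). $\square$

Thus, in monotone models, the effect in Fig. 1b is identifiable from every diagram of the class but not from the PAG.

## 6 Conclusion

We characterized the conditional effects that a PAG identifies in the linear and monotone models of Definition 1. In linear models, the only obstacle is a treatment that acts through an invisible edge and cannot be exchanged for an observation. In monotone models, exposed circle edges create a second obstacle, and there is no third. The soundness of MCIDP carries over to subclasses such as additive noise models. Its completeness for those subclasses, or under smoothness or faithfulness, remains open.

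## References

- Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- Chesher, A. (2003). Identification in nonseparable models. *Econometrica*.
- Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *JMLR*.
- Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*.
- Jaber, A., Zhang, J. and Bareinboim, E. (2019a). Causal identification under Markov equivalence: Completeness results. *ICML*.
- Jaber, A., Zhang, J. and Bareinboim, E. (2019b). Identification of conditional causal effects under Markov equivalence. *NeurIPS*.
- Jaber, A., Ribeiro, A., Zhang, J. and Bareinboim, E. (2022). Causal identification under Markov equivalence: Calculus, algorithm, and completeness. *NeurIPS*.
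- Malinsky, D. and Spirtes, P. (2016). Estimating causal effects with ancestral graph Markov models. *PGM*.
- Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Park, M. W. and Lee, S. (2026). Counterfactual identification under Markov equivalence. arXiv:2612.36892.
- Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. *UAI*.
- Perković, E., Textor, J., Kalisch, M. and Maathuis, M. (2015). A complete generalized adjustment criterion. *UAI*.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*.
- Richardson, T. and Spirtes, P. (2003). Causal inference via ancestral graph models. In *Highly Structured Stochastic Systems*.
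- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Spirtes, P., Richardson, T., Meek, C., Scheines, R. and Glymour, C. (1998). Using path diagrams as a structural equation modeling tool. *Sociological Methods & Research*.
- Tian, J. (2004). Identifying conditional causal effects. *UAI*.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M. and Kiyavash, N. (2024). Causal effect identification in LiNGAM models with latent confounders. *ICML*.
- Zhang, C., Chen, B. and Pearl, J. (2020). A simultaneous discover-identify approach to causal inference in linear models. *AAAI*.
- Zhang, J. (2008a). Causal reasoning with ancestral graphs. *JMLR*.
- Zhang, J. (2008b). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*.
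- Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.
- Zhao, H., Zheng, Z. and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China, Series A*.
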